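\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Dset}{\mathcal{D}}
\newcommand{\support}{\boldsymbol{s}}
\newcommand{\MEC}{\operatorname{MEC}}
\newcommand{\EC}{\operatorname{EC}}
\newcommand{\ER}{\operatorname{ER}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1.}\ }

\title{An ordinal characterization of Minimal Effort to Consensus (MEC), with the metric derived from the ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

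\begin{document}
\maketitle

\begin{abstract}
We consider orderings of finitely supported populations, of all sizes, over a set of at least four opinions. Neither a distance nor a functional form is assumed. We impose four ordinal axioms that the Esteban--Ray measure satisfies, and a fifth: every population has an opinion that newcomers can adopt without raising polarization. These axioms hold exactly when the ordering is represented by
$\min_y\sum_x\pi(x)^\alpha d(x,y)^\beta$, where $\alpha>0$, $\beta\ge1$, the minimum is attained, and $d$ is a metric that has all intermediate points if $\beta>1$. The exponents are unique, and the metric is unique up to scale. Two further axioms, bipolarity and squeeze, hold in every such space exactly when $(\alpha,\beta)$ lies in the triangle with vertices approximately $(1.71,1)$, $(2,1)$ and $(2.41,1.41)$. This triangle contains the pair $(2,1.15)$ that Aranda et al.\ fitted to expert judgments.
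\end{abstract}

\section{Introduction}

Statements about polarization are usually comparative. One electorate is said to be more divided than another, or more divided than it was a decade ago. An index turns such statements into numbers, and to do so it adopts a distance between opinions, a weight for each group, and a rule for combining the two. One would like to know which of these choices are conventions and which are already contained in the comparisons.

The classical answer is due to Esteban and Ray~\cite{ER}. They take the distance as given, assume that polarization is a sum of antagonisms over pairs of groups, and use axioms to determine the summand. Later characterizations in this line keep both assumptions~\cite{DER,KNS,HO}. Aranda, D\'{\i}az, Narv\'aez, Palamidessi, Pinz\'on, Valencia and Vargas~\cite{MEC} recently proposed an index of a different kind, the \emph{Minimal Effort to Consensus}
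\begin{equation}\label{eq:original}
\MEC_{\alpha,\beta}(\pi)=\min_{y\in[0,1]}\sum_x\pi(x)^\alpha|x-y|^\beta ,
\qquad \alpha,\beta\ge1 .
\end{equation}
They show that for $\alpha>1$ it satisfies the Esteban--Ray axioms, and they stress that it also supplies a consensus point, the minimizer $y$. They do not characterize it. Among the problems they leave open are the extension to general metric spaces and a theoretical reason for the success of the pair $(\alpha,\beta)=(2,1.15)$ on the expert judgments collected in~\cite{KKK}.

We show that the consensus point is what determines the measure. This point can be described without any formula: it is an opinion that arbitrarily many newcomers can adopt without making the population more polarized. Suppose that an ordering always admits such an opinion and has four basic properties in common with the Esteban--Ray measure. Then it is an MEC ordering. The metric on opinions is part of the conclusion. We obtain three main results.

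\paragraph{Characterization.}
Let $X$ be any set of at least four opinions, and consider orderings of the finitely supported distributions on $X$, of all total masses. The five axioms are regularity, invariance under population scaling, two-group separability, independence of small minorities, and the existence of a neutral opinion. Theorem~\ref{th:main} states that they hold if and only if the ordering is represented by
\[
\min_{y\in X}\sum_x\pi(x)^\alpha d(x,y)^\beta ,\qquad \alpha>0,\quad\beta\ge1,
\]
where the minimum is attained and $d$ is a metric, with all intermediate points if $\beta>1$. Thus the minimization, the additive form, both power laws, the bound $\beta\ge1$ and the triangle inequality all follow from ordinal assumptions. The exponents are unique, and $d$ is unique up to scale (Theorem~\ref{th:unique}). The case $\alpha=1$ characterizes Fr\'echet variances on these spaces (Corollary~\ref{cor:frechet}).

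\paragraph{The opinion interval.}
On $[0,1]$, we add shift invariance and the first two Esteban--Ray axioms. The orderings that remain are exactly those of Eq.~\eqref{eq:original} with $\alpha>1$ and $\beta\ge1$ (Theorem~\ref{th:interval}). The Esteban--Ray measure satisfies all the hypotheses of this theorem except the existence of a neutral opinion.

\paragraph{The exponents.}
We then consider two familiar requirements. No population should be more polarized than two equal camps at its most distant opinions, and squeezing a uniform block of opinions should not raise polarization. Theorem~\ref{th:triangle} shows that both hold in every space allowed by Theorem~\ref{th:main} if and only if
\[
\beta\ge1
\qquad\text{and}\qquad
\frac{\log 2}{\log(3/2)}\,\beta\ \le\ \alpha\ \le\ \beta+1 .
\]
This is a triangle of area less than $0.06$, obtained without data, and it contains $(2,1.15)$. For $\alpha=2$ it gives $1\le\beta\le1.1699\ldots$

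Section~\ref{sec:prelim} introduces orderings and effort models, and Section~\ref{sec:axioms} states the axioms. The three results are presented in Sections~\ref{sec:char}, \ref{sec:interval} and~\ref{sec:exponents}. Section~\ref{sec:conclusion} discusses earlier work and open questions. Complete proofs follow in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a set with at least four elements, called \emph{opinions}. It carries no order, topology or distance unless we say so.

\begin{definition}[Opinion Distribution]
An \emph{opinion distribution} is a function $\pi:X\to[0,\infty)$ whose support $\support(\pi)=\{x:\pi(x)>0\}$ is finite. Its \emph{mass} is $\Sigma\pi=\sum_x\pi(x)$. It is a \emph{consensus} if its support has at most one point. We write $\Dset$ for the set of opinion distributions, including the empty population $0$, and $\delta_x$ for the unit mass at $x$.
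\end{definition}

\begin{definition}[Polarization Ordering]
A \emph{polarization ordering} is a complete and transitive relation $\succeq$ on $\Dset$, read ``is at least as polarized as''. Its strict and symmetric parts are $\succ$ and $\sim$. A function $Q:\Dset\to\mathbb R$ \emph{represents} it if $\pi\succeq\pi'$ is equivalent to $Q(\pi)\ge Q(\pi')$.
\end{definition}

The representations that we shall obtain are of the following kind.

\begin{definition}[Effort Model]\label{def:model}
Let $d$ be a metric on $X$, let $\alpha>0$ and $\beta\ge1$, and set
\[
\EC^\pi(y)=\sum_{x\in\support(\pi)}\pi(x)^\alpha d(x,y)^\beta .
\]
The triple $(d,\alpha,\beta)$ is an \emph{effort model} if:
\begin{enumerate}
\item[(E1)] for every $\pi\in\Dset$, the function $\EC^\pi$ attains its minimum on $X$;
\item[(E2)] when $\beta>1$, the metric \emph{has all intermediate points}: for all $x,z\in X$ and $t\in[0,1]$ there is $y\in X$ with $d(x,y)=t\,d(x,z)$ and $d(y,z)=(1-t)\,d(x,z)$.
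\end{enumerate}
We write $\MEC(\pi)=\min_y\EC^\pi(y)$ and call the minimizers the \emph{optimal consensus points} of $\pi$.
\end{definition}

Compact geodesic spaces and closed convex subsets of finite-dimensional normed spaces give effort models for all $\alpha>0$ and $\beta\ge1$. Every finite metric space gives one for $\beta=1$.

For $a,b>0$, let $\Psi_\beta(a,b)=\min_{t\in[0,1]}\,[\,at^\beta+b(1-t)^\beta\,]$. Then
\begin{equation}\label{eq:psi}
\Psi_1(a,b)=\min(a,b),
\qquad
\Psi_{1+\gamma}(a,b)=\bigl(a^{-1/\gamma}+b^{-1/\gamma}\bigr)^{-\gamma}\quad(\gamma>0).
\end{equation}
In particular $\Psi_\beta(1,1)=2^{1-\beta}$. For $\beta>1$ the minimizer is unique and solves $at^{\beta-1}=b(1-t)^{\beta-1}$, so every $t\in(0,1)$ is the minimizer for some $a,b$.

\begin{lemma}[Two Groups and Large Majorities]\label{lem:basic}
In an effort model:
\begin{enumerate}
\item[(a)] $\MEC(A\delta_x+B\delta_z)=d(x,z)^\beta\,\Psi_\beta(A^\alpha,B^\alpha)$ for $x\ne z$ and $A,B>0$;
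\item[(b)] $\MEC(\pi+t\delta_y)$ is nondecreasing in $t$ and tends to $\EC^\pi(y)$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\section{The Axioms}\label{sec:axioms}

\subsection{Four Common Properties}

The first axiom collects the usual regularity conditions.

\begin{axiom}[Regularity]\label{ax:reg}
(a) $\pi\sim0$ if and only if $\pi$ is a consensus.
(b) $\pi+\rho\succeq\pi$ for all $\pi,\rho\in\Dset$.
(c) For every finite $S\subseteq X$ and every $\rho\in\Dset$, the sets $\{\pi:\pi\succeq\rho\}$ and $\{\pi:\rho\succeq\pi\}$ are closed in the space $[0,\infty)^S$ of distributions supported in $S$.
\end{axiom}

Part (b) says that the ordering concerns total polarization, as do the formulas in~\cite{ER} and~\cite{MEC}. Part (c) asks for continuity in the masses only. The second axiom is Condition~H of~\cite{ER}.

\begin{axiom}[Population scaling]\label{ax:H}
If $\pi\succ\pi'$, then $\lambda\pi\succ\lambda\pi'$ for every $\lambda>0$.
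\end{axiom}

Suppose that a split of $40$ against $60$ is judged more polarized than a split of $10$ against $90$ between the same two opinions. The third axiom says that this judgment does not depend on which two opinions they are.

\begin{axiom}[Two-group separability]\label{ax:two}
Let $x\ne z$, $x'\ne z'$ and $A,B,A',B'>0$. If $A\delta_x+B\delta_z\succeq A'\delta_x+B'\delta_z$, then $A\delta_{x'}+B\delta_{z'}\succeq A'\delta_{x'}+B'\delta_{z'}$.
\end{axiom}

The fourth axiom concerns only populations that are almost unanimous.

\begin{definition}[Minorities]
A \emph{minority} is a pair $(\pi,y)$ with $\pi\ne0$ and $\pi(y)=0$. Here $y$ is the opinion of the majority that $\pi$ faces. We say that $(\pi,y)$ is \emph{at least as divisive} as $(\pi',y')$, written $(\pi,y)\unrhd(\pi',y')$, if for every $\lambda>1$,
\[
\delta_y+\lambda\eps\pi\ \succeq\ \delta_{y'}+\eps\pi'
\qquad\text{for all sufficiently small }\eps>0 .
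\]
We write $\approx$ when $\unrhd$ holds in both directions.
\end{definition}

\begin{axiom}[Independence of small minorities]\label{ax:ind}
Let $(\pi,y)$ and $(\rho,y)$ be minorities with disjoint supports, and likewise $(\pi',y')$ and $(\rho',y')$. If $(\rho,y)\approx(\rho',y')$, then
\[
(\pi,y)\unrhd(\pi',y')\iff(\pi+\rho,y)\unrhd(\pi'+\rho',y').
\]
\end{axiom}

In words, adding equally divisive minorities at new opinions does not change a comparison. Since the supports are disjoint, the axiom leaves room for identification within a group. The factor $\lambda$ makes it insensitive to effects of lower order in $\eps$, so it is easy to verify.

\begin{lemma}[Leading Term]\label{lem:leading}
Let $Q$ represent $\succeq$. Suppose that, for some $\theta>0$, the limit
$C(\pi,y)=\lim_{\eps\downarrow0}\eps^{-\theta}Q(\delta_y+\eps\pi)$ exists in $(0,\infty)$ for every minority. Then $(\pi,y)\unrhd(\pi',y')$ if and only if $C(\pi,y)\ge C(\pi',y')$. In particular, Axiom~\ref{ax:ind} holds if each $C(\cdot,y)$ is additive over disjoint supports.
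\end{lemma}

\begin{example}\label{ex:ER}
On $X=[0,1]$, consider the Esteban--Ray measure
\[
\ER_a(\pi)=\sum_{x,z}\pi(x)^{1+a}\pi(z)\,|x-z| ,\qquad a>0 .
\]
Axioms~\ref{ax:reg} and~\ref{ax:H} are clear. Axiom~\ref{ax:two} holds because the value on two groups is $|x-z|(A^{1+a}B+AB^{1+a})$. Axiom~\ref{ax:ind} holds because $\ER_a(\delta_y+\eps\pi)=\eps\sum_x\pi(x)|x-y|+o(\eps)$.
\end{example}

\subsection{The Consensus Point}

By Lemma~\ref{lem:basic}(b), an opinion $y$ is an optimal consensus point exactly when adding mass at $y$ never changes $\MEC$. This description makes sense for any ordering.

\begin{axiom}[Neutral opinion]\label{ax:neutral}
Every $\pi\in\Dset$ has a \emph{neutral opinion}, that is, some $y\in X$ such that $\pi+t\delta_y\sim\pi$ for all $t>0$.
\end{axiom}

The Esteban--Ray measure fails this axiom. In a divided population, a newcomer is antagonistic to somebody, whatever opinion the newcomer holds.

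\begin{remark}
An index $Q$ defined only for unit mass can be tested against the axioms once it is extended by $Q(\lambda\pi)=\lambda^\theta Q(\pi)$ for some $\theta>0$. Axioms~\ref{ax:reg}(b) and~\ref{ax:neutral} then say that newcomers who make up a share $s$ of the population can lower the index at most by the factor $(1-s)^\theta$, and that one opinion achieves this for every $s$.
\end{remark}

\section{The Characterization of MEC}\label{sec:char}

We can now state the main theorem.

\begin{theorem}[Characterization]\label{th:main}
Let $X$ be a set with at least four elements. A polarization ordering satisfies Axioms~\ref{ax:reg}--\ref{ax:neutral} if and only if it is represented by the function $\MEC$ of an effort model $(d,\alpha,\beta)$ on $X$. In that case the neutral opinions of a distribution are its optimal consensus points.
\end{theorem}

The proof has two stages. Axioms~\ref{ax:reg} and~\ref{ax:H} give a representation $P$ that is homogeneous of degree one. We define the effort to reach $y$ as the polarization that remains when an unbounded majority settles at $y$, namely $E_y(\pi)=\sup_tP(\pi+t\delta_y)$. For the Esteban--Ray measure this quantity is infinite. Under our axioms it is finite, and $E_y(\pi)^\alpha=\sum_x\pi(x)^\alpha c(x,y)$ for a single exponent $\alpha$ and a symmetric cost $c$.

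The second stage produces the geometry. Two-group separability says that
\[
\min_y\,[\,a\,c(x,y)+b\,c(y,z)\,]=\Psi(a,b)\,c(x,z)
\]
for a function $\Psi$ that does not depend on $x$ and $z$. Now insert \emph{two} intermediate opinions between $x$ and $z$. They can be optimized in either order, and so $\Psi$ is associative. This forces $\Psi=\Psi_\beta$ for some $\beta\ge1$. The displayed identity then yields the triangle inequality for $c^{1/\beta}$, together with (E2).

The model is identified by the ordering, and comparisons between populations of equal size are enough for this.

\begin{theorem}[Uniqueness]\label{th:unique}
If two effort models $(d,\alpha,\beta)$ and $(\tilde d,\tilde\alpha,\tilde\beta)$ on $X$ order the distributions of mass $1$ in the same way, then $\tilde\alpha=\alpha$, $\tilde\beta=\beta$, and $\tilde d$ is a positive multiple of $d$.
\end{theorem}

\begin{example}
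Each exponent can be read from a single comparison. Two equally divisive groups that face the same majority are together as divisive as one of them enlarged by the factor $2^{1/\alpha}$. Two unit groups at $x$ and $z$ are as polarized as a group of size $2^{(1-\beta)/\alpha}$ at $x$ that faces an unbounded majority at $z$. For $(\alpha,\beta)=(2,1.15)$, these numbers are about $1.41$ and $0.95$.
\end{example}

Condition (E2) requires a continuum of opinions. Hence a superlinear cost of distance is possible only if compromises of every degree are available.

\begin{corollary}[Discrete Opinion Sets]\label{cor:discrete}
If $X$ is finite or countable, every ordering that satisfies Axioms~\ref{ax:reg}--\ref{ax:neutral} has $\beta=1$.
\end{corollary}

Removing identification gives a characterization of the classical dispersion measures on metric spaces, the Fr\'echet variances $\min_y\sum_x\pi(x)d(x,y)^\beta$~\cite{Frechet}.

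\begin{corollary}[Fr\'echet Variances]\label{cor:frechet}
An ordering satisfies Axioms~\ref{ax:reg}--\ref{ax:neutral}, with Axiom~\ref{ax:ind} required also for overlapping supports, if and only if it is represented by an effort model with $\alpha=1$.
\end{corollary}

None of the four axioms that follow regularity is redundant.

\begin{proposition}\label{prop:indep}
For each of Axioms~\ref{ax:H}--\ref{ax:neutral}, there is an ordering over $X=[0,1]$ that violates it and satisfies the other four axioms.
\end{proposition}

\section{MEC on the Opinion Interval}\label{sec:interval}

Let $X=[0,1]$. Theorem~\ref{th:main} does not relate $d$ to the numerical labels of the opinions. The relation is supplied by shift invariance and by the first two axioms of Esteban and Ray, which we take in the form used in~\cite{MEC}.

\begin{enumerate}
\item[(S)] If $\pi'\in\Dset$ is a translate of $\pi\in\Dset$, then $\pi'\sim\pi$.
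\item[(ER1)] For all $p>0$ and $x\in(0,1)$ there are $\eps,\mu>0$ such that
\[
p\delta_0+2q\delta_{(x+z)/2}\ \succ\ p\delta_0+q\delta_x+q\delta_z
\]
whenever $z\in X$, $0<z-x<\eps$ and $0<q<\mu p$.
\item[(ER2)] If $p>r>0$, $q>0$ and $z/2<x<x'<z\le1$, then
\[
p\delta_0+q\delta_{x'}+r\delta_z\ \succ\ p\delta_0+q\delta_x+r\delta_z .
\]
\end{enumerate}

\begin{theorem}[The Opinion Interval]\label{th:interval}
An ordering over $X=[0,1]$ satisfies Axioms~\ref{ax:reg}--\ref{ax:neutral}, (S), (ER1) and (ER2) if and only if it is represented by the function $\MEC_{\alpha,\beta}$ of Eq.~\eqref{eq:original} for some $\alpha>1$ and $\beta\ge1$.
\end{theorem}

Continuity in the positions of the groups is not assumed. The proof derives it from (ER2) and the triangle inequality, and then shows that $d$ is a multiple of the usual distance.

The measure $\ER_a$ satisfies (S), (ER1) and (ER2)~\cite{ER}. By Example~\ref{ex:ER}, it therefore meets every hypothesis of Theorem~\ref{th:interval} except Axiom~\ref{ax:neutral}. Among the orderings that share these properties with it, the MEC orderings are the only ones with a consensus point. In particular, the Minority Principle and the central-split monotonicity proved in~\cite{MEC} are consequences of the axioms.

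\section{The Admissible Exponents}\label{sec:exponents}

The results so far leave an unbounded range of exponents. The exponents describe how people respond to group size and to distance, whereas $d$ describes the issue at hand. It is therefore reasonable to ask for exponents that behave well whatever the geometry of the issue. Huremovi\'c and Ozkes~\cite{HO} used this idea for pairwise measures on networks.

We consider two requirements. They refer to the metric $d$, but only up to scale, so by Theorem~\ref{th:unique} they are properties of the ordering.

\begin{axiom}[Bipolarity]\label{ax:bip}
If $x$ and $z$ are two points of $\support(\pi)$ at maximal distance, then $\frac{\Sigma\pi}{2}(\delta_x+\delta_z)\succeq\pi$.
\end{axiom}

This is the maximality of two equal extreme camps, which is part of the definition of a polarization measure in~\cite{MEC}. Here it is applied to the opinions actually held.

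\begin{axiom}[Squeeze]\label{ax:squeeze}
Let $n\ge1$ and $h>0$, and let $x_1,\dots,x_{2n}$ satisfy $d(x_i,x_j)=h|i-j|$. Then $\sum_{i=1}^{2n}\delta_{x_i}\succeq\sum_{i=1}^{n}2\delta_{x_i}$.
\end{axiom}

A uniform block of opinions does not become more polarized when it is compressed into half as many consecutive positions. This is a discrete form, for uniform blocks, of the first axiom of Duclos, Esteban and Ray~\cite{DER}.

Set
\[
\kappa=\frac{\log2}{\log(3/2)}=1.7095\ldots,
\qquad
T=\{(\alpha,\beta):\ \beta\ge1,\ \ \kappa\beta\le\alpha\le\beta+1\}.
\]

\begin{theorem}[The Triangle of Exponents]\label{th:triangle}
For $\alpha>0$ and $\beta\ge1$, the following are equivalent:
\begin{enumerate}
\item every effort model with exponents $(\alpha,\beta)$ satisfies Axioms~\ref{ax:bip} and~\ref{ax:squeeze};
\item the effort model with these exponents on a circle, with arc-length distance, satisfies both axioms;
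\item $(\alpha,\beta)\in T$.
\end{enumerate}
More precisely, Axiom~\ref{ax:bip} alone corresponds to $\alpha\ge\kappa\beta$, and Axiom~\ref{ax:squeeze} alone to $\alpha\le\beta+1$.
\end{theorem}

The constant $\kappa$ comes from three equal groups spaced evenly around a circle. This configuration is familiar. The six rankings of three candidates, joined by swaps of adjacent candidates, form a hexagon, and the three rankings of the Condorcet paradox occupy alternate vertices. The main step in the proof is to show that no population in any effort model imposes a stronger constraint than this one. On the interval alone, bipolarity holds for all $\alpha,\beta\ge1$~\cite{MEC}, so the passage to other geometries is essential.

The vertices of $T$ are
\[
(\kappa,1),\qquad(2,1),\qquad
\Bigl(\frac{\kappa}{\kappa-1},\frac1{\kappa-1}\Bigr)\approx(2.409,\,1.409).
\]
The pair $(2,1.15)$ lies in the interior of $T$, since $1.15\,\kappa<1.97$. The pairs $(1,1)$, $(1,2)$ and $(2,2)$ lie outside. The centroid of $T$ is approximately $(2.04,1.14)$. We record its closeness to the fitted pair only as a numerical observation, for the theorem does not select a point of $T$.

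\begin{remark}
One may ask in addition that three equal groups in a row be at least as polarized as the same population divided equally between two adjacent positions of that row. By Eq.~\eqref{eq:row} in Appendix~\ref{app:exponents}, this means $2\ge(3/2)^\alpha2^{1-\beta}$, that is, $\alpha\le\kappa\beta$. Only the edge $\alpha=\kappa\beta$ of $T$ then remains. On that edge, $\alpha=2$ gives $\beta=2\log_2(3/2)\approx1.17$.
\end{remark}

\section{Conclusions and Related Work}\label{sec:conclusion}

Given four properties that it shares with the Esteban--Ray measure, an ordering has a consensus point exactly when it is a minimal effort to consensus. The ordering determines its own metric, so the extension of MEC to metric spaces is dictated by the axioms. Bipolarity and squeeze, when required in every such space, confine the exponents to a small region that contains the fitted pair.

The closest work is~\cite{MEC}, from which we take the measure and the two questions mentioned in the Introduction. The only results of that paper used in our proofs are the three properties of Eq.~\eqref{eq:original} quoted at the start of Appendix~\ref{app:interval}. The characterizations in~\cite{ER,DER,KNS,HO} assume a pairwise sum over a given distance. Theorem~\ref{th:triangle} plays the role that the bounds on the sensitivity parameter play in those papers.

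Several of our tools have a long history. Axiom~\ref{ax:ind} is a version, for vanishing minorities, of the subgroup consistency of Foster and Shorrocks~\cite{FS}. Lemma~\ref{lem:assoc}, on associative homogeneous operations, is a form of a theorem of Bohnenblust~\cite{Boh}; we include its short proof. Beals, Krantz and Tversky~\cite{BKT} derive a metric with additive segments from an ordering of pairs of points, using axioms that postulate suitable intermediate points. In our setting such points arise as neutral opinions.

Other authors have studied minimized sums on a space given in advance. Holzman~\cite{Holzman} axiomatizes the minimizer of the sum of squared distances on a tree. Embrechts, Mao, Wang and Wang~\cite{EMWW} study minimal expected losses as risk measures on the line. Lim and McCann~\cite{LM} and Pass~\cite{Pass} maximize variances under constraints on the support, which corresponds to $\alpha=1$. We know of no earlier characterization of MEC, or of Fr\'echet variances, in which the metric is derived from the ordering.

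Two questions remain. Our axioms compare populations of different sizes. Theorem~\ref{th:unique} shows that one size suffices to identify the model, but we have no axiomatization stated at a single size. It would also be interesting to find a natural axiom that selects $\alpha=2$, as happens for the mass exponent of pairwise measures in~\cite{HO}.

\begin{thebibliography}{99}

\bibitem{MEC} J.~Aranda, J.~F.~D\'{\i}az, J.~C.~Narv\'aez, C.~Palamidessi, C.~Pinz\'on, F.~Valencia and O.~Vargas. Minimal Effort to Consensus (MEC) polarization measure. arXiv:2606.13997, 2026.

\bibitem{BKT} R.~Beals, D.~H.~Krantz and A.~Tversky. Foundations of multidimensional scaling. \emph{Psychological Review} 75:127--142, 1968.

\bibitem{Boh} F.~Bohnenblust. An axiomatic characterization of $L_p$-spaces. \emph{Duke Mathematical Journal} 6:627--640, 1940.

\bibitem{DER} J.-Y.~Duclos, J.~Esteban and D.~Ray. Polarization: concepts, measurement, estimation. \emph{Econometrica} 72:1737--1772, 2004.

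\bibitem{EMWW} P.~Embrechts, T.~Mao, Q.~Wang and R.~Wang. Bayes risk, elicitability, and the Expected Shortfall. \emph{Mathematical Finance} 31:1190--1217, 2021.

\bibitem{ER} J.~Esteban and D.~Ray. On the measurement of polarization. \emph{Econometrica} 62:819--851, 1994.

\bibitem{FS} J.~E.~Foster and A.~F.~Shorrocks. Subgroup consistent poverty indices. \emph{Econometrica} 59:687--709, 1991.

\bibitem{Frechet} M.~Fr\'echet. Les \'el\'ements al\'eatoires de nature quelconque dans un espace distanci\'e. \emph{Annales de l'Institut Henri Poincar\'e} 10:215--310, 1948.

\bibitem{Holzman} R.~Holzman. An axiomatic approach to location on networks. \emph{Mathematics of Operations Research} 15:553--563, 1990.

\bibitem{HO} K.~Huremovi\'c and A.~Ozkes. Polarization in networks: identification-alienation framework. arXiv:2007.07061, 2020.

\bibitem{KNS} Y.~Kawada, Y.~Nakamura and K.~Sunada. A characterization of the Esteban--Ray polarization measures. \emph{Economics Letters} 169:35--37, 2018.

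\bibitem{KKK} N.~Koudenburg, H.~A.~L.~Kiers and Y.~Kashima. A new opinion polarization index developed by integrating expert judgments. \emph{Frontiers in Psychology} 12, 2021.

\bibitem{LM} T.~Lim and R.~J.~McCann. Geometrical bounds for the variance and recentered moments. arXiv:2001.11851, 2020.

\bibitem{Pass} B.~Pass. Generalized barycenters and variance maximization on metric spaces. arXiv:2006.02984, 2020.

\end{thebibliography}

\newpage
\appendix
\begin{center}
{\LARGE\bfseries Appendix}
\end{center}

\section{Proofs of the Preliminary Lemmas}

The definition of $\Psi_\beta$ gives, for $a,b>0$ and $s,u\ge0$,
\begin{equation}\label{eq:key}
as^\beta+bu^\beta\ \ge\ (s+u)^\beta\,\Psi_\beta(a,b).
\end{equation}
When $s+u>0$, equality holds exactly if $t=s/(s+u)$ is a minimizer in that definition.

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
(a) The lower bound follows from Eq.~\eqref{eq:key} and the triangle inequality. It is attained at $x$ or $z$ if $\beta=1$, and at a point given by (E2) if $\beta>1$.

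(b) Monotonicity is clear. Evaluating the effort at $y$ gives $\MEC(\pi+t\delta_y)\le\EC^\pi(y)$. If $y_t$ is an optimal consensus point of $\pi+t\delta_y$, then $t^\alpha d(y,y_t)^\beta\le\EC^\pi(y)$, so $y_t\to y$. Hence $\MEC(\pi+t\delta_y)\ge\EC^\pi(y_t)\to\EC^\pi(y)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:leading}}

\begin{proof}
We have $\eps^{-\theta}Q(\delta_y+\lambda\eps\pi)\to\lambda^\theta C(\pi,y)$. If $C(\pi,y)\ge C(\pi',y')$, then for each $\lambda>1$ this limit strictly exceeds $C(\pi',y')$, so $(\pi,y)\unrhd(\pi',y')$. Conversely, $(\pi,y)\unrhd(\pi',y')$ gives $\lambda^\theta C(\pi,y)\ge C(\pi',y')$ for all $\lambda>1$, and we let $\lambda\downarrow1$. The last assertion follows at once.
\end{proof}

\section{Proofs for the Characterization of MEC}

\subsection{Associative Homogeneous Operations}

\begin{lemma}[after Bohnenblust~\cite{Boh}]\label{lem:assoc}
Let $\oplus$ be an associative operation on $(0,\infty)$ that is nondecreasing in each argument. Suppose that $\lambda u\oplus\lambda v=\lambda(u\oplus v)$ and $u\oplus v\ge\max(u,v)$ for all $\lambda,u,v>0$. Then either $\oplus=\max$, or there is $\gamma>0$ such that $u\oplus v=(u^{1/\gamma}+v^{1/\gamma})^\gamma$ for all $u,v$.
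\end{lemma}

\begin{proof}
Let $a_n=1\oplus\dots\oplus1$, with $n$ terms. The sequence is nondecreasing, $a_{m+n}=a_m\oplus a_n$, and homogeneity gives $a_{mn}=a_ma_n$. Write $a_2=2^\gamma$ with $\gamma\ge0$. If $2^j\le n^k<2^{j+1}$, then $2^{j\gamma}\le a_n^k\le2^{(j+1)\gamma}$. Thus $k\,|\log a_n-\gamma\log n|\le\gamma\log2$ for all $k$, and $a_n=n^\gamma$.

If $\gamma=0$, then $u\oplus v\le\max(u,v)\,(1\oplus1)=\max(u,v)$. If $\gamma>0$, then $m^\gamma\oplus n^\gamma=(m+n)^\gamma$. By homogeneity, $s^\gamma\oplus t^\gamma=(s+t)^\gamma$ for all positive rationals $s,t$. Monotonicity extends this to all positive reals.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}: Effort Models Satisfy the Axioms}

\begin{proof}
Axiom~\ref{ax:reg}(a) follows from (E1), since $\EC^\pi$ is everywhere positive if $\pi$ has two support points. Part (b) is clear. For (c), fix a finite set $S$ and $x_0\in S$. A point $y$ with $d(y,x_0)>2\operatorname{diam}S$ is farther than $x_0$ from every point of $S$, so the minimum may be restricted to a bounded set of points $y$. On $[0,\infty)^S$, the function $\MEC$ is then an infimum of linear functions of $(\pi(x)^\alpha)_{x\in S}$ with uniformly bounded coefficients. Hence it is continuous.

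Axiom~\ref{ax:H} holds because $\MEC(\lambda\pi)=\lambda^\alpha\MEC(\pi)$. Axiom~\ref{ax:two} follows from Lemma~\ref{lem:basic}(a). By Lemma~\ref{lem:basic}(b),
\[
\eps^{-\alpha}\MEC(\delta_y+\eps\pi)=\MEC(\pi+\eps^{-1}\delta_y)\longrightarrow\EC^\pi(y).
\]
The limit is additive over disjoint supports, so Lemma~\ref{lem:leading} gives Axiom~\ref{ax:ind}. Finally, Lemma~\ref{lem:basic}(b) shows that $y$ is neutral for $\pi$ if and only if $\EC^\pi(y)=\MEC(\pi)$. With (E1), this gives Axiom~\ref{ax:neutral} and the last sentence of the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}: The Axioms Yield an Effort Model}

\begin{proof}
Assume Axioms~\ref{ax:reg}--\ref{ax:neutral}. Applying Axiom~\ref{ax:H} with $\lambda$ and with $1/\lambda$ shows that scaling preserves both $\succ$ and $\sim$.

\proofpart{Step 1. A homogeneous representation}
Fix a distribution $\sigma$ that is not a consensus. By Axiom~\ref{ax:reg}, $\sigma\succ0$, and $\lambda\sigma$ is nondecreasing in $\lambda$. It is strictly increasing. Otherwise $\theta\sigma\sim\sigma$ for some $\theta\in(0,1)$, so $\theta^n\sigma\sim\sigma$ for all $n$, and continuity gives $0\succeq\sigma$.

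Let $\pi\in\Dset$. By continuity, $\sigma\succ\eps\pi$ for small $\eps>0$, and so $\eps^{-1}\sigma\succ\pi$. Also $\pi\succeq0$. The sets $\{\lambda\ge0:\lambda\sigma\succeq\pi\}$ and $\{\lambda\ge0:\pi\succeq\lambda\sigma\}$ are therefore nonempty. They are closed and cover $[0,\infty)$, so they intersect. Hence there is a unique $P(\pi)\ge0$ with $\pi\sim P(\pi)\sigma$.

The function $P$ represents $\succeq$ and satisfies $P(\lambda\pi)=\lambda P(\pi)$. It is nondecreasing in every mass, and it vanishes exactly on consensus distributions.

\proofpart{Step 2. The effort to reach an opinion}
For $y\in X$ define
\[
E_y(\pi)=\sup_{t>0}P(\pi+t\delta_y)=\lim_{\eps\downarrow0}\eps^{-1}P(\delta_y+\eps\pi)\ \in[0,\infty].
\]
This function is homogeneous of degree one, is nondecreasing in every mass, and does not depend on $\pi(y)$. It is positive when $(\pi,y)$ is a minority. Moreover $E_y(\pi)\ge P(\pi)$, with equality exactly when $y$ is neutral for $\pi$. By Axiom~\ref{ax:neutral},
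\begin{equation}\label{eq:min}
P(\pi)=\min_{y\in X}E_y(\pi).
\end{equation}
Taking limits as in Lemma~\ref{lem:leading}, we obtain two facts about minorities:
\begin{enumerate}
\item[(F1)] if $(\pi,y)\unrhd(\pi',y')$, then $E_y(\pi)\ge E_{y'}(\pi')$ in $[0,\infty]$;
\item[(F2)] if $E_y(\pi)\ge E_{y'}(\pi')$ and $E_{y'}(\pi')<\infty$, then $(\pi,y)\unrhd(\pi',y')$.
\end{enumerate}

\proofpart{Step 3. Two groups}
Let $D(x,z)=P(\delta_x+\delta_z)$. This function is symmetric and vanishes exactly when $x=z$. Fix $x_0\ne z_0$ and put $\psi(A,B)=P(A\delta_{x_0}+B\delta_{z_0})/D(x_0,z_0)$ for $A,B>0$. Then
\[
A\delta_{x_0}+B\delta_{z_0}\ \sim\ \psi(A,B)\,\delta_{x_0}+\psi(A,B)\,\delta_{z_0}.
\]
Axiom~\ref{ax:two} transfers this indifference to every pair of distinct opinions. Hence
\begin{equation}\label{eq:product}
P(A\delta_x+B\delta_z)=\psi(A,B)\,D(x,z)\qquad(x\ne z).
\end{equation}
With $L=\sup_{t>0}\psi(1,t)\in(0,\infty]$, it follows that $E_y(\delta_x)=L\,D(x,y)$ for $x\ne y$.

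Choose three distinct opinions $x_1,x_2,x_3$, and let $y_0$ be neutral for $\delta_{x_1}+\delta_{x_2}+\delta_{x_3}$. After renumbering, $y_0\notin\{x_1,x_2\}$. Then
\begin{equation}\label{eq:finite}
E_{y_0}(\delta_{x_1}+\delta_{x_2})\le P(\delta_{x_1}+\delta_{x_2}+\delta_{x_3})<\infty .
\end{equation}
In particular $E_{y_0}(\delta_{x_1})<\infty$, so $L<\infty$. Set $e=LD$. Then $E_y(A\delta_x)=A\,e(x,y)$ for all $x,y\in X$ and $A>0$.

\proofpart{Step 4. Additivity and the exponent $\alpha$}
Let $\sigma_i=\delta_{x_i}/e(x_i,y_0)$ for $i=1,2$, so that $E_{y_0}(u\sigma_i)=u$. Define
\[
u\oplus v=E_{y_0}(u\sigma_1+v\sigma_2)\qquad(u,v>0).
\]
This is finite by Eq.~\eqref{eq:finite}. It is homogeneous, nondecreasing, and at least $\max(u,v)$.

Let $(\pi,y)$ and $(\rho,y)$ be minorities with disjoint supports, and suppose that $u=E_y(\pi)$ and $v=E_y(\rho)$ are finite. By (F2), $(\pi,y)\approx(u\sigma_1,y_0)$ and $(\rho,y)\approx(v\sigma_2,y_0)$. Axiom~\ref{ax:ind}, applied in both directions, gives $(\pi+\rho,y)\approx(u\sigma_1+v\sigma_2,y_0)$. By (F1),
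\begin{equation}\label{eq:oplus}
E_y(\pi+\rho)=E_y(\pi)\oplus E_y(\rho).
\end{equation}
By induction on the size of the support, $E_y$ is always finite, and Eq.~\eqref{eq:oplus} holds for all minorities with disjoint supports.

Since $|X|\ge4$, we can place three groups at distinct opinions other than $y$, with any prescribed positive values of $E_y$. Computing $E_y$ of their sum in two ways shows that $\oplus$ is associative.

The operation is not $\max$. If it were, (F2) would give $(\sigma_1+2\sigma_2,y_0)\unrhd(2\sigma_1+2\sigma_2,y_0)$. Axiom~\ref{ax:ind} would then give $(\sigma_1,y_0)\unrhd(2\sigma_1,y_0)$, contrary to (F1).

By Lemma~\ref{lem:assoc}, $u\oplus v=(u^\alpha+v^\alpha)^{1/\alpha}$ for some $\alpha>0$. Put $c=e^\alpha$. Eqs.~\eqref{eq:min} and~\eqref{eq:oplus} now give
\begin{equation}\label{eq:cost}
P(\pi)^\alpha=\min_{y\in X}\sum_x\pi(x)^\alpha c(x,y),
\end{equation}
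with the minimum attained. The cost $c$ is symmetric and vanishes exactly on the diagonal.

\proofpart{Step 5. The exponent $\beta$}
Let $\Psi(a,b)=\bigl(\psi(a^{1/\alpha},b^{1/\alpha})/L\bigr)^\alpha$. By Eqs.~\eqref{eq:product} and~\eqref{eq:cost},
\begin{equation}\label{eq:conv}
\min_{y\in X}\,[\,a\,c(x,y)+b\,c(y,z)\,]=\Psi(a,b)\,c(x,z)
\end{equation}
for $a,b>0$ and $x\ne z$. The identity also holds for $x=z$, where both sides vanish. The function $\Psi$ is positive, nondecreasing and homogeneous of degree one. Taking $y=x$ or $y=z$ shows that $\Psi(a,b)\le\min(a,b)$.

Fix $x\ne z$ and $a,b,g>0$, and consider
\[
\inf_{y,y'\in X}\,[\,a\,c(x,y)+b\,c(y,y')+g\,c(y',z)\,].
\]
Minimizing first over $y$ and then over $y'$, by two applications of Eq.~\eqref{eq:conv}, gives $\Psi(\Psi(a,b),g)\,c(x,z)$. The opposite order gives $\Psi(a,\Psi(b,g))\,c(x,z)$. Hence $\Psi$ is associative.

The operation $(u,v)\mapsto1/\Psi(1/u,1/v)$ therefore satisfies the hypotheses of Lemma~\ref{lem:assoc}. Comparing the conclusion with Eq.~\eqref{eq:psi}, we find $\Psi=\Psi_\beta$. Here $\beta=1$ in the first case of the lemma, and $\beta=1+\gamma$ in the second.

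\proofpart{Step 6. The metric}
Let $d=c^{1/\beta}$. It is symmetric and vanishes exactly on the diagonal. Take distinct $x,y,z$, and write $s=d(x,y)$ and $u=d(y,z)$. Choose $a,b>0$ for which $t=s/(s+u)$ minimizes $at^\beta+b(1-t)^\beta$; if $\beta=1$, take $a=b$. By Eq.~\eqref{eq:conv},
\[
\Psi_\beta(a,b)\,d(x,z)^\beta\le as^\beta+bu^\beta=\Psi_\beta(a,b)\,(s+u)^\beta .
\]
This is the triangle inequality, so $d$ is a metric.

Now let $\beta>1$, $x\ne z$ and $t\in(0,1)$. Choose $a,b$ for which $t$ is the unique minimizer, and let $y$ attain the minimum in Eq.~\eqref{eq:conv}. With $s=d(x,y)$ and $u=d(y,z)$, Eq.~\eqref{eq:key} and the triangle inequality give
\[
\Psi_\beta(a,b)\,d(x,z)^\beta=as^\beta+bu^\beta\ge\Psi_\beta(a,b)\,(s+u)^\beta\ge\Psi_\beta(a,b)\,d(x,z)^\beta .
\]
Equality holds throughout. Hence $s+u=d(x,z)$ and $s/(s+u)=t$. The remaining cases of (E2) are trivial.

Finally, Eq.~\eqref{eq:cost} gives (E1) and shows that $\MEC=P^\alpha$, which represents $\succeq$.
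\end{proof}

\subsection{Proof of Theorem~\ref{th:unique}}

\begin{proof}
For a minority $(\pi,y)$ and small $\eps>0$, the distribution $(1-\eps\Sigma\pi)\delta_y+\eps\pi$ has mass $1$. By Lemma~\ref{lem:basic}(b), its MEC is $\eps^\alpha(\EC^\pi(y)+o(1))$. The same holds in the second model, whose effort we denote by $\widetilde{\EC}$.

Suppose that $\EC^\pi(y)=\EC^{\pi'}(y')$. For $\lambda>1$ and small $\eps$, the first model ranks the distribution built from $(\lambda\pi,y)$ strictly above the one built from $(\pi',y')$. So does the second, whence $\lambda^{\tilde\alpha}\widetilde{\EC}{}^{\pi}(y)\ge\widetilde{\EC}{}^{\pi'}(y')$. Letting $\lambda\downarrow1$ and exchanging the two minorities, we conclude that minorities with equal effort in the first model have equal effort in the second.

Let $e=d^{\beta/\alpha}$ and $\tilde e=\tilde d^{\tilde\beta/\tilde\alpha}$. All the minorities $(\delta_x/e(x,y),y)$ have effort $1$ in the first model. Hence $\tilde e/e$ is constant off the diagonal, and after rescaling $\tilde d$ we have $\tilde e=e$. For distinct $x,y,z$, the distributions
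\[
\frac{\delta_x}{e(x,y)}+\frac{\delta_z}{e(z,y)}
\qquad\text{and}\qquad
\frac{2^{1/\alpha}\,\delta_x}{e(x,y)}
\]
both have effort $2$ at $y$ in the first model. In the second model their efforts are $2$ and $2^{\tilde\alpha/\alpha}$. Thus $\tilde\alpha=\alpha$ and $\tilde d^{\tilde\beta}=d^\beta$, so the two functions $\MEC$ coincide. Evaluating them at $\delta_x+\delta_z$ with Lemma~\ref{lem:basic}(a) gives $2^{1-\tilde\beta}=2^{1-\beta}$. Hence $\tilde\beta=\beta$ and $\tilde d=d$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:discrete} and~\ref{cor:frechet}}

\begin{proof}
If $\beta>1$ and $x\ne z$, then (E2) provides a different opinion for each $t\in[0,1]$. So $X$ is uncountable, which proves Corollary~\ref{cor:discrete}.

For Corollary~\ref{cor:frechet}, suppose that Axiom~\ref{ax:ind} holds for overlapping supports. In the notation of Step~4, we have $(\sigma_1,y_0)\approx(\sigma_2,y_0)$. Adding $\sigma_1$ to both sides gives $(2\sigma_1,y_0)\approx(\sigma_1+\sigma_2,y_0)$. Hence $2=2^{1/\alpha}$ and $\alpha=1$. Conversely, if $\alpha=1$, then $\EC^\pi(y)$ is additive in $\pi$, and the stronger axiom follows from Lemma~\ref{lem:leading}.
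\end{proof}

\subsection{Proof of Proposition~\ref{prop:indep}}

\begin{proof}
For Axiom~\ref{ax:neutral}, use $\ER_a$ and Example~\ref{ex:ER}. For the other three, let $y$ range over $[0,1]$ and set
\begin{align*}
Q_2(\pi)&=\min_y\sum_x\bigl(\pi(x)+\pi(x)^2\bigr)|x-y|,\\
Q_3(\pi)&=\min_y\sum_x\pi(x)\bigl(2(x-y)^++(y-x)^+\bigr),\\
Q_4(\pi)&=\min_y\max_x\pi(x)\,|x-y| .
\end{align*}
All three satisfy Axiom~\ref{ax:reg}, and in each case a minimizer is a neutral opinion. The functions $Q_3$ and $Q_4$ are homogeneous, so they satisfy Axiom~\ref{ax:H}. On two groups, $Q_2$ and $Q_4$ equal $|x-z|$ times a function of the two masses, so they satisfy Axiom~\ref{ax:two}. For $Q_2$ and $Q_3$, the minimizer for $\delta_y+\eps\pi$ is $y$ when $\eps$ is small. Lemma~\ref{lem:leading} then applies with $\theta=1$ and an additive leading term, so they satisfy Axiom~\ref{ax:ind}.

The function $Q_2$ violates Axiom~\ref{ax:H}. Its values at $\lambda(\delta_0+\delta_1)$ and $2\lambda(\delta_0+\delta_{1/3})$ are $\lambda+\lambda^2$ and $(2\lambda+4\lambda^2)/3$, and their order reverses at $\lambda=1$.

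The function $Q_3$ violates Axiom~\ref{ax:two}. Indeed $Q_3(A\delta_0+B\delta_1)=\min(A,2B)$, so the ranking of the splits $(2,1)$ and $(1,2)$ reverses when the two opinions are exchanged.

For $Q_4$, the argument of Lemma~\ref{lem:basic}(b) gives the leading term $\max_x\pi(x)|x-y|$. Adding a sufficiently large common minority turns a strict comparison into a tie, so Axiom~\ref{ax:ind} fails.
\end{proof}

\section{Proof of Theorem~\ref{th:interval}}\label{app:interval}

\begin{proof}
For $\alpha>1$ and $\beta\ge1$, the function in Eq.~\eqref{eq:original} comes from an effort model, so it satisfies Axioms~\ref{ax:reg}--\ref{ax:neutral}. It satisfies (S), (ER1) and (ER2) by~\cite[Corollary~2 and Section~7.2]{MEC}.

Conversely, assume all these properties, and let $(d,\alpha,\beta)$ be the model given by Theorem~\ref{th:main}. By (S) and Lemma~\ref{lem:basic}(a), we have $d(x,z)=\varphi(|x-z|)$, where $\varphi(s)=d(0,s)$. Put $f=\varphi^\beta$. Letting $q\to\infty$ in (ER2) and using Lemma~\ref{lem:basic}(b), we obtain
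\begin{equation}\label{eq:ER2}
p^\alpha f(x)+r^\alpha f(z-x)\ \le\ p^\alpha f(x')+r^\alpha f(z-x')
\end{equation}
for $p>r>0$ and $z/2<x<x'<z\le1$.

\proofpart{Step 1. Monotonicity}
Letting $r\to0$ in Eq.~\eqref{eq:ER2} gives $f(x)\le f(x')$ whenever $0<x<x'<\min(2x,1)$. Hence $\varphi$ is nondecreasing on $(0,1)$.

\proofpart{Step 2. Continuity}
Let $\eta_0=\lim_{s\downarrow0}\varphi(s)$, and suppose that $\eta_0>0$. Then distinct opinions are at distance at least $\eta=\min(\eta_0,\varphi(1))>0$. This contradicts (E2) unless $\beta=1$, so assume $\beta=1$.

Choose $z\in(0,1)$ and $q>0$ so small that $(1+q^\alpha)\varphi(z)<\eta_0+\eta$. For $p>1$ and $x\in(z/2,z)$, let $\pi_x=p\delta_0+q\delta_x+\delta_z$. Its effort at $0$ is less than $\eta_0+\eta$. Its effort at any $y\notin\{0,z\}$ is at least $\varphi(y)+\varphi(|y-z|)\ge\eta+\eta_0$, because $0<|y-z|<1$. Therefore
\[
\MEC(\pi_x)=\min\bigl\{\varphi(z)+q^\alpha\varphi(x),\ \ p^\alpha\varphi(z)+q^\alpha\varphi(z-x)\bigr\}.
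\]
By (ER2), this is strictly increasing in $x$ on $(z/2,z)$. The second entry is nonincreasing in $x$, so it never attains the minimum. It follows that $\varphi$ is strictly increasing on $(z/2,z)$ and that the first entry is always the smaller. Letting $p\downarrow1$ in the latter statement gives $\varphi(x)\le\varphi(z-x)\le\varphi(z/2)$. By Step~1, $\varphi$ is then constant on $(z/2,z)$, a contradiction.

Thus $\eta_0=0$. The triangle inequality gives $|\varphi(s)-\varphi(s')|\le\varphi(|s-s'|)$, so $\varphi$ is continuous on $[0,1]$.

\proofpart{Step 3. Linearity}
Let $r\to p$ and $x'\to z$ in Eq.~\eqref{eq:ER2}. By symmetry and continuity,
\begin{equation}\label{eq:super}
f(x)+f(z-x)\le f(z)\qquad(0\le x\le z\le1).
\end{equation}
We claim that $\varphi(x)+\varphi(z-x)=\varphi(z)$. If $\beta=1$, this follows from Eq.~\eqref{eq:super} and the triangle inequality. Let $\beta>1$ and $0<x<z$. By Eq.~\eqref{eq:super}, $\varphi$ is strictly increasing. Apply (E2) to the pair $0,z$ with $t=\varphi(x)/\varphi(z)$. The intermediate point $y$ satisfies $\varphi(y)=\varphi(x)$, so $y=x$, and the claim follows. Being continuous and additive, $\varphi$ is linear. We may therefore take $d(x,z)=|x-z|$.

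\proofpart{Step 4. Identification}
If $\alpha\le1$, then $2^\alpha\le2$, and convexity gives
\[
(2q)^\alpha\Bigl|\frac{x+z}2-y\Bigr|^\beta\le q^\alpha\bigl(|x-y|^\beta+|z-y|^\beta\bigr)
\]
for every $y$. The merger in (ER1) then cannot increase MEC. Hence $\alpha>1$.
\end{proof}

\section{Proofs for the Admissible Exponents}\label{app:exponents}

Theorem~\ref{th:triangle} follows from Propositions~\ref{prop:bip} and~\ref{prop:squeeze} below. We shall use the facts that $(3/2)^\kappa=2$ and $3/2<\kappa<2$.

\subsection{Bipolarity}

\begin{lemma}\label{lem:ineq}
For $k\ge\kappa$ and $s\in[0,1]$,
\[
\Bigl(1+\frac s2\Bigr)^k\ \ge\ \frac{2+4s^k}{2+s^k}\ =\ 1+\frac{3s^k}{2+s^k}.
\]
\end{lemma}

\begin{proof}
The left side is nondecreasing in $k$ and the right side is nonincreasing, so we may take $k=\kappa$. If $s\le1/4$, Bernoulli's inequality shows that the left side is at least $1+\frac34s$. The right side is at most $1+\frac32s^{3/2}\le1+\frac34s$.

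If $s\ge1/4$, let $\tau=s^{\kappa/2}\ge s$. Concavity of $v\mapsto v^{\kappa/2}$ gives $\bigl(\frac{2+s}3\bigr)^{\kappa/2}\ge\frac{2+\tau}3$. Hence
\[
\Bigl(1+\frac s2\Bigr)^\kappa=2\Bigl(\frac{2+s}3\Bigr)^\kappa\ge\frac29(2+\tau)^2 .
\]
The last expression is at least $(2+4\tau^2)/(2+\tau^2)$, because
\[
(2+\tau)^2(2+\tau^2)-9(1+2\tau^2)=(\tau-1)^2(\tau^2+6\tau-1)\ge0
\]
for $\tau\ge1/4$.
\end{proof}

\begin{proposition}\label{prop:bip}
If $\alpha\ge\kappa\beta$, every effort model with exponents $(\alpha,\beta)$ satisfies Axiom~\ref{ax:bip}. If $\alpha<\kappa\beta$, the circle violates it.
\end{proposition}

\begin{proof}
Note that $\alpha\ge\kappa\beta$ is equivalent to $(3/2)^\alpha\ge2^\beta$.

\proofpart{The circle}
Scale the circumference to $3$, and place unit masses at three equally spaced points. The distances from any $y$ to these points are $t$, $1-t$ and $1+t$ for some $t\in[0,1/2]$. By convexity, the effort at $y$ is at least $(1-t)^\beta+(1+t)^\beta\ge2$. Two camps of mass $3/2$ at distance $1$ have MEC equal to $(3/2)^\alpha2^{1-\beta}$. This is less than $2$ when $\alpha<\kappa\beta$.

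\proofpart{A general upper bound}
Now assume $k=\alpha/\beta\ge\kappa$, and let $\pi$ be a distribution that is not a consensus, in any effort model. After rescaling the masses and the metric, $\pi$ has mass $1$ and its support has diameter $1$. By Lemma~\ref{lem:basic}(a), we must show that
\[
\MEC(\pi)\le M:=2^{1-\alpha-\beta}.
\]
Let the groups be at $x_1,x_2,\dots$, with masses $p_1\ge p_2\ge\cdots$. For every $t\in[0,1/2]$ we have
\[
\MEC(\pi)\le F(t):=p_1^\alpha t^\beta+p_2^\alpha(1-t)^\beta+(1+t)^\beta\sum_{i\ge3}p_i^\alpha .
\]
Indeed, if $\beta>1$, then (E2) gives a point $y$ with $d(x_1,y)\le t$ and $d(x_2,y)\le1-t$. All other groups are within $1+t$ of $y$. If $\beta=1$, then $F$ is affine with nonnegative slope, so $\EC^\pi(x_1)\le F(0)\le F(t)$.

\proofpart{Case 1: $p_2\le1/3$}
Here
\[
F(0)=\sum_{i\ge2}p_i^\alpha\le p_2^{\alpha-1}(1-p_1)\le p_2^{\alpha-1}(1-p_2).
\]
The function $m\mapsto m^{\alpha-1}(1-m)$ increases on $[0,1-1/\alpha]$. This interval contains $[0,1/3]$, since $\alpha>3/2$. Hence $F(0)\le2\cdot3^{-\alpha}\le M$.

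\proofpart{Case 2: $p_2>1/3$}
Let $r=1-p_1-p_2$. Then $r<p_2$ and $\sum_{i\ge3}p_i^\alpha\le r^\alpha$. Put
\[
u=2p_2\in(2/3,1],\qquad w=u^{-k}\ge1 .
\]
If $w\ge2$, then $F(0)\le2p_2^\alpha=2^{1-\alpha}w^{-\beta}\le M$.

Suppose that $w<2$, and choose $t=1-w/2\in(0,1/2]$. With this choice, the term of the second group in $F(t)$ is exactly $M/2$. More precisely,
\[
2^{\alpha+\beta}F(t)\le\bigl[(2p_1)^k(2-w)\bigr]^\beta+1+\bigl[(2r)^k(4-w)\bigr]^\beta .
\]
Since $\beta\ge1$, it suffices to prove that
\[
G:=(2p_1)^k(2-w)+(2r)^k(4-w)\le1 .
\]
We have $2p_1=2-u-2r$, and $p_1\ge p_2$ gives $0\le r\le1-u$. For fixed $u$, the quantity $G$ is a convex function of $r$ on this interval. It is therefore enough to check the two endpoints.

At $r=0$ we have $G=(2-u)^k(2-u^{-k})$. This is at most $1$, because $u^{-k}+(2-u)^{-k}\ge2$ by convexity.

At $r=1-u$, let $s=(2-2u)/u\in[0,1)$. Then $w=(1+s/2)^k$ and
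\[
G=\frac{(2-w)+s^k(4-w)}{w}.
\]
The inequality $G\le1$ is equivalent to $w(2+s^k)\ge2+4s^k$, which is Lemma~\ref{lem:ineq}.
\end{proof}

\subsection{Squeeze}

\begin{proposition}\label{prop:squeeze}
If $\alpha\le\beta+1$, every effort model with exponents $(\alpha,\beta)$ satisfies Axiom~\ref{ax:squeeze}. If $\alpha>\beta+1$, the circle violates it, and so does the interval.
\end{proposition}

\begin{proof}
Let $x_1,\dots,x_m$ satisfy $d(x_i,x_j)=h|i-j|$. We first show that, in any effort model,
\begin{equation}\label{eq:row}
\MEC\Bigl(\sum_{i=1}^m\delta_{x_i}\Bigr)=h^\beta\sum_{i=1}^m\Bigl|i-\frac{m+1}2\Bigr|^\beta .
\end{equation}
For the lower bound, pair $i$ with $m+1-i$. The triangle inequality and convexity give, for every $y$,
\[
d(x_i,y)^\beta+d(x_{m+1-i},y)^\beta\ge2h^\beta\Bigl|i-\frac{m+1}2\Bigr|^\beta .
\]
If $m$ is odd, the bound is attained at the middle group. If $m$ is even and $\beta=1$, it is attained at either of the two middle groups. If $m$ is even and $\beta>1$, take a midpoint $y$ of the two middle groups, given by (E2). The triangle inequality gives $d(x_i,y)\le h\,|i-\frac{m+1}2|$ for all $i$, so the bound is again attained.

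The right side of Eq.~\eqref{eq:row} equals $h^\beta m^{\beta+1}R_m$, where
\[
R_m=\frac1m\sum_{i=1}^m\Bigl|\frac{i-1/2}{m}-\frac12\Bigr|^\beta
\]
is the midpoint sum for $\int_0^1|v-\frac12|^\beta\,dv$. The comparison in Axiom~\ref{ax:squeeze} is therefore equivalent to
\[
2^{\alpha-\beta-1}R_n\le R_{2n}.
\]
Each node of $R_n$ is the average of two nodes of $R_{2n}$, so $R_n\le R_{2n}$ by convexity. Thus the axiom holds if $\alpha\le\beta+1$. On the other hand, $R_{2n}/R_n\to1$, so for $\alpha>\beta+1$ the comparison fails when $n$ is large. Both the circle and the interval contain equally spaced rows with any number of points.
\end{proof}

\end{document}
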